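# Simultaneous Inverse 2-Median Problems with Variable Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which families of vertex pairs of a tree with positive vertex weights can be made 2-medians at the same time by choosing positive edge lengths, without costs or bounds. Up to scaling, exactly one nonzero nonnegative length vector makes every edge an optimal split-edge. We characterize the sets of optimal split-edges that positive lengths can produce. For generic weights, this yields a combinatorial characterization of the attainable families and a polynomial time algorithm. For arbitrary weights, the problem is strongly $\mathcal{NP}$-complete even on paths. Finally, on a path with $n\ge3$ vertices of unit weight, positive lengths can make all split-edges optimal if and only if $n=4$ or $n$ is a prime whose multiplicative group is generated by $2$ and $-1$.

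**Keywords** Location problem · inverse optimization · 2-median · M-matrix · complexity analysis

## 1 Introduction

An *inverse location problem* prescribes the positions of the facilities and asks for data under which these positions are optimal. Burkard, Pleschiutschnig and Zhang [6] studied inverse median problems with variable vertex weights. For variable edge lengths, Gassner [8] treated the 1-maxian problem, and Nguyen and Vui [13] treated the $p$-maxian problem on trees.

The closest earlier work is by Baroughi Bonab, Burkard and Gassner [1]. They solved the inverse 2-median problem with variable edge lengths on trees in polynomial time. Their starting point is the edge deletion method (see [9]): delete an edge, called the *split-edge*, and put one facility at a 1-median of each remaining subtree. By Goldman's criterion [10], the resulting list of candidate pairs does not depend on the lengths. To make one candidate optimal, they try each of its split-edges and solve a linear program.

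Since the list is fixed in advance, one may ask *which of its members can be optimal together*. A single candidate can always be made optimal if the lengths are unrestricted. For a family, this feasibility question is already nontrivial, and the method of [1] would have to try all combinations of split-edges.

We know of no earlier work on this question. Related questions have been studied elsewhere. Bodwin [4] characterized systems of unique shortest paths by forbidden structures. Bérczi, Mendoza-Cadena and Soto [2] prescribed families of optimal matroid bases, and Buchheim and Duer [5] studied the feasibility of generalized inverse linear programs.

Our answer rests on two facts. First, every weighted tree has an essentially unique nonzero nonnegative length vector for which all split-edges tie, so that all candidates are 2-medians. Second, the only obstacle to making prescribed split-edges optimal with positive lengths is a combinatorial structure which we call a *trap*. Suppose that the weights are *generic*, meaning that each subtree obtained by deleting an edge has a unique centroid. Then traps also decide the question for families of pairs, and any three candidates are compatible, whereas four need not be. Without this assumption the question is strongly $\mathcal{NP}$-complete.

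Section 2 states the problem. Section 3 determines the possible sets of optimal split-edges. Section 4 contains the hardness proof, and Section 5 solves the problem for generic weights. Section 6 deals with paths of unit weights, where the answer is arithmetic.

## 2 The 2-median problem and the simultaneous inverse 2-median problem

Let $T=(V,E)$ be a tree with $n\ge2$ vertices and positive vertex weights $w(v)$ of total $W$. In algorithmic statements the weights are integers. For a length vector $\ell\ge0$, a *2-median* is a pair $P$ of distinct vertices that minimizes
$$f_\ell(P)=\sum_{v\in V}w(v)\min_{m\in P}d_\ell(v,m).$$

The two components of $T-e$ are the *sides* of $e$, and $\lambda(e)$ denotes the smaller of their weights. An edge $z$ lies *strictly between* two edges if they belong to different sides of $z$. A *centroid* of a subtree $U$ is a vertex $m\in U$ such that every component of $U-m$ has weight at most $w(U)/2$.

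Let $C(e)$ be the set of pairs that consist of one centroid of each side of $e$. Let $\bar f_\ell(e)$ be the cost of serving each side from such a centroid. Then
$$\bar f_\ell(e)=\sum_{h\in E}A[e,h]\,\ell_h,$$
where $A[e,h]$ is the weight that travels through $h$. We have $A[e,e]=0$. For $h\ne e$, the edge $h$ cuts a side of $e$ into two parts, and $A[e,h]$ is the smaller of their weights. An edge is *tight*, or an *optimal split-edge*, if it minimizes $\bar f_\ell$.

The following facts underlie the edge deletion method; see [10] and [1, Lemma 3].

**Lemma 1** *Let $\ell\ge0$.*

*i) Every centroid of a subtree is a 1-median of it, and every vertex that is a 1-median has distance zero from a centroid.*

*ii) We have $\min_P f_\ell(P)=\min_e\bar f_\ell(e)$. If $e$ is tight, then all pairs in $C(e)$ are 2-medians.*

*iii) If $\ell>0$, then every 2-median belongs to $C(e)$ for some tight edge $e$.*

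Indeed, moving a facility across $h$ changes the cost of a subtree by $\ell_h$ times the difference between the weights of its two parts. Moreover, the vertices can always be assigned to nearest members of a pair by deleting one edge.

Put $I(P)=\{e\mid P\in C(e)\}$, and call $P$ a *candidate* if $I(P)\neq\emptyset$. As $e$ moves along the path joining the vertices of $P$, each of them is a centroid of its side exactly when the weight of that side lies in a fixed interval. Hence $I(P)$ is a subpath. The weights are generic if and only if $|C(e)|=1$ for all $e$.

The *simultaneous inverse 2-median problem* is the following: given a nonempty family $\mathcal F$ of candidates, decide whether some $\ell>0$ makes all members of $\mathcal F$ 2-medians. If so, $\mathcal F$ is *realizable*. Likewise, a set $F\subseteq E$ is *realizable* if some $\ell>0$ makes all its edges tight. By Lemma 1,
$$\mathcal F\text{ is realizable}\iff\text{some realizable }F\subseteq E\text{ meets }I(P)\text{ for every }P\in\mathcal F.\tag{1}$$

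## 3 Optimal split-edges on trees

### 3.1 A length vector for which all edges are tight

The 1-median of $T$ has cost $\sum_h\lambda(h)\ell_h$. Put $B[e,h]=\lambda(h)-A[e,h]$. Then $(B\ell)_e$ is the gain from splitting at $e$, and the tight edges are those of maximum gain. The matrix $B$ is nonnegative with positive diagonal. More precisely, let $e\ne h$, let $b$ be the weight of the side of $h$ not containing $e$, and let $x$ be the weight of the side of $e$ not containing $h$. Then
$$B[e,h]=\psi(b,x):=\min\{b,W-b\}-\min\{b,W-b-x\}.$$
The function $\psi$ is convex in $x$, with $\psi(b,0)=0$ and $\psi(b,W-b)=\min\{b,W-b\}$.

Let $U$ be a side of $e$, and let $u$ be the end of $e$ in $U$. If $u$ is not a centroid of $U$, then exactly one component of $U-u$ weighs more than $w(U)/2$. The edge from $u$ to this component is the *successor* of $e$ in $U$.

Denote the sides of $e$ by $U_1,U_2$, the successors by $e_1,e_2$, and put $\theta=w(U_1)$. Let $\theta_1$ be the weight of the side of $e_1$ contained in $U_1$, with $\theta_1=0$ if $e_1$ does not exist. Let $\theta_2$ be the weight of the side of $e_2$ containing $U_1$, with $\theta_2=W$ if $e_2$ does not exist. Since $\theta_1<\theta<\theta_2$, there are $\alpha_1,\alpha_2>0$ with
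$$\alpha_1+\alpha_2=1,\qquad \alpha_1\theta_1+\alpha_2\theta_2=\theta.$$
Set $S[e,e_i]=\alpha_i$ for each existing successor, and let all other entries of $S$ be zero. This definition is symmetric in the two sides. Finally, put
$$X=\mathrm{Id}-S,\qquad Y=XB.$$
Factorizations of this type are known from the theory of hidden Z-matrices [12].

**Lemma 2** *The off-diagonal entries of $Y$ are nonpositive. The matrix $X$ and all principal submatrices of $Y$ have nonnegative inverses.*

*Proof* Let $h\ne e$. By symmetry, assume that $h$ lies in $U_1$, and let $b$ be the weight of its side not containing $e$. Then $B[e,h]=\psi(b,W-\theta)$.

Suppose that $e_1$ exists and that $h$ equals $e_1$ or lies beyond it. Then
$$(SB)[e,h]=\alpha_1\psi(b,W-\theta_1)+\alpha_2\psi(b,W-\theta_2)\ge\psi(b,W-\theta)$$
by convexity. In every other case $b\le\theta/2$, so $B[e,h]=0\le(SB)[e,h]$. Thus $Y[e,h]\le0$.

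Passing to the successor in a side of weight $\lambda(e)$ strictly decreases $\lambda$. Hence from every edge we can reach an edge that lacks a successor, that is, a row of $S$ with sum less than 1. Therefore the series $X^{-1}=\sum_{j\ge0}S^j$ converges.

The vector $y^\top=\mathbf 1^\top X^{-1}$ is positive, and $y^\top Y=\mathbf 1^\top B>0$. A matrix with nonpositive off-diagonal entries that admits such a vector is a nonsingular M-matrix. All its principal submatrices therefore have nonnegative inverses [3, Chapter 6]. ∎

It follows that $B=X^{-1}Y$ is nonsingular. Since $X\mathbf 1\ge0$, we have
$$\ell^*:=B^{-1}\mathbf 1=Y^{-1}X\mathbf 1\ge0.$$
All edges are tight exactly when $B\ell$ is a multiple of $\mathbf 1$. This proves our first theorem.

**Theorem 1** *Every tree with positive vertex weights has a nonzero length vector $\ell^*\ge0$, unique up to scaling, for which all edges are tight. With respect to $\ell^*$, every candidate is a 2-median.*

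The vector $\ell^*$ may have zero entries. The next lemma describes tight edges of length zero.

**Lemma 3** *Let $\ell\ge0$, $\ell\ne0$, and let $z$ be tight with $\ell_z=0$. Then $z$ has successors in both sides, and both are tight. Moreover, $Y[z,h]=0$ whenever $\ell_h>0$.*

*Proof* Put $g=B\ell\geq 0$. Then $g_z=\max_e g_e>0$, and Lemma 2 gives
$$0\ge(Y\ell)_z=g_z-\sum_eS[z,e]\,g_e\ge0.$$
All assertions follow from equality in both places. ∎

### 3.2 Traps

For pairs $P,Q$, let $D(P,Q)$ be the set of edges having a side that contains different numbers of vertices of $P$ and of $Q$. These are the edges which a facility must cross when we pass from $P$ to $Q$.

A nonempty set $Z\subseteq E$ is a *trap for* $F\subseteq E$ if every $z\in Z$ lies strictly between two edges $e',e''\in F$ such that
$$D(P,Q)\subseteq Z\quad\text{for some }P\in C(e'),\ Q\in C(e'').$$
Informally, the split-edge can be moved across any edge of $Z$ while the facilities move only within $Z$. The definition does not involve lengths.

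**Lemma 4** *A realizable set $F$ has no trap.*

*Proof* Suppose that $\ell>0$ makes the edges of $F$ tight and that $Z$ is a trap. Fix $z\in Z$ together with $e',e'',P,Q$. Choose sides $L'\subset L\subset L''$ of $e',z,e''$, with weights $\theta'<\theta<\theta''$. Write $\theta=\alpha\theta'+\beta\theta''$, where $\alpha,\beta>0$ and $\alpha+\beta=1$. We claim that
$$A[z,h]\le\alpha A[e',h]+\beta A[e'',h]\qquad\text{for all }h\notin D(P,Q).\tag{2}$$
We compute $A[e',h]$ with the facilities at $P$, and $A[e'',h]$ with the facilities at $Q$. Since $h\notin D(P,Q)$, the edge $h$ separates both pairs or neither.

**Case 1.** A side $H$ of $h$ contains no vertex of $P\cup Q$. Then $e'$ and $e''$ lie in the other side of $h$, and hence so does $z$. We get $A[e',h]=A[e'',h]=w(H)\ge A[z,h]$.

**Case 2.** The edge $h$ separates both pairs and lies on a common path with $e'$ and $e''$. Then a side $H$ of $h$ is comparable under inclusion with each of $L',L,L''$. We have
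$$A[e',h]=|w(H)-\theta'|,\qquad A[e'',h]=|w(H)-\theta''|,\qquad A[z,h]\le|w(H)-\theta|,$$
and (2) follows by convexity.

**Case 3.** The edge $h$ separates both pairs and has a side $H\subset L''\setminus L'$. By symmetry, assume $H\subset L$. Then
$$A[e',h]=W-\theta'-w(H),\qquad A[e'',h]=\theta''-w(H),\qquad A[z,h]\le\theta-w(H).$$
The set $H$ contains a centroid of $L''$ and is disjoint from $L'$. Hence $\theta'\le\theta''-w(H)\le\theta''/2<W/2$. Thus $W-\theta'>\theta'$, which gives (2).

Let $\ell'$ agree with $\ell$ on $Z$ and vanish elsewhere. Since $e'$ and $e''$ are tight, $\bar f_\ell(z)\ge\alpha\bar f_\ell(e')+\beta\bar f_\ell(e'')$. By (2), this inequality survives the removal of all terms with $h\notin Z$:
$$\bar f_{\ell'}(z)\ge\alpha\bar f_{\ell'}(e')+\beta\bar f_{\ell'}(e'').\tag{3}$$

Now take an edge $z$ that is tight for $\ell'$ and has the smallest value of $\lambda$ among such edges. Both sides of $z$ contain an edge that is tight for $\ell'$. This follows from (3) if $z\in Z$, and from Lemma 3 if $z\notin Z$. The edge in a side of weight $\lambda(z)$ has a smaller value of $\lambda$, a contradiction. ∎

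For the converse, we start at $\ell^*$ and give up ties one at a time in order to make more lengths positive.

**Lemma 5** *Let $\mathcal J$ be a collection of nonempty edge sets. In polynomial time one can compute $\ell\ge0$, $\ell\neq 0$, such that every $J\in\mathcal J$ contains a tight edge and all edges of $Z=\{z\mid\ell_z=0\}$ are tight. In addition, every $z\in Z$ lies strictly between two edges $e_1,e_2$ with the following properties.*

*i) Each $e_i$ is the only tight edge of some $J\in\mathcal J$.*

*ii) There are pairs $P_i\in C(e_i)$, both at positive distance from $z$, whose vertices can be matched by paths of length zero. In particular, $D(P_1,P_2)\subseteq Z$.*

*Proof* Start with $\ell=\ell^*$. We maintain the conditions that every $J$ contains a tight edge and that all edges of $Z$ are tight. Call an edge $e$ *dispensable* if $\ell_e>0$, $e$ is a successor of an edge of $Z$, and no $J$ has $e$ as its only tight edge.

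Let $e$ be dispensable, let $\mathbf 1_e$ be its unit vector, and put $\eta=-B^{-1}\mathbf 1_e$. Then $Y\eta=S\mathbf 1_e-\mathbf 1_e$. By Lemma 3, the rows indexed by $Z$ read
$$Y_{ZZ}\,\eta_Z=(S\mathbf 1_e)_Z.$$
The right-hand side is nonnegative and nonzero. By Lemma 2, so is $\eta_Z$. For small $t>0$, the vector $\ell+t\eta$ is therefore nonnegative and has fewer zeros than $\ell$. Only the gain of $e$ changes, and it decreases, so both conditions are maintained. After at most $n-1$ such steps, no edge is dispensable.

To control the size of the numbers, let $\Delta=|\det B|$, and let $K$ be the largest absolute value of an entry of $\Delta B^{-1}$. Start with the integer vector $\Delta\ell^*$, and use the update $\ell\leftarrow(K+1)\ell+\Delta\eta$. Positive entries stay positive, and all numbers have polynomial size.

Now let $z\in Z$ at termination, and let $R=\{r_1,r_2\}\in C(z)$. As $z$ is tight, splitting at $z$ assigns every vertex to a nearest member of $R$. Since $\ell_z=0$, the ends of $z$ have the same distance from $r_1$ and $r_2$. This distance is positive, because otherwise the gain of $z$ would be zero. Let $e_i$ be the first edge of positive length on the path from $z$ to $r_i$.

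All vertices in the middle component of $T-e_1-e_2$ are equidistant from $r_1$ and $r_2$. Splitting at $e_i$ and using the facilities $R$ is therefore also optimal. Hence $e_i$ is tight, and $r_1,r_2$ are 1-medians of its sides. Lemma 1 i) gives a pair $P_i\in C(e_i)$ whose vertices have distance zero from $r_1$ and $r_2$, respectively. This proves ii).

Let $z_i\in Z$ be the edge preceding $e_i$ on the path from $z$; possibly $z_i=z$. The side of $e_i$ containing $r_i$ carries at least half the weight of the corresponding side of $z$, since $r_i$ is a centroid of the latter. It thus carries at least half the weight of the corresponding side of $z_i$. By Lemma 3, $z_i$ has a successor in that side, and this successor must be $e_i$. Since $e_i$ is not dispensable, i) follows. ∎

Apply Lemma 5 to $\mathcal J=\{\{e\}\mid e\in F\}$. Either the resulting vector is positive, or its zero set is a trap for $F$. In the first case, subtracting a small multiple of $B^{-1}\sum_{e\notin F}\mathbf 1_e$ keeps the lengths positive and leaves only the edges of $F$ tight. Together with Lemma 4, we obtain the following theorem.

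**Theorem 2** *For a tree with positive vertex weights and a nonempty set $F\subseteq E$, the following are equivalent.*

*i) $F$ is realizable.*

*ii) $F$ is exactly the set of tight edges for some $\ell>0$.*

*iii) $F$ has no trap.*

*Suitable lengths or a trap can be found in polynomial time.*

### 3.3 Traps on paths

Let $T$ be a path, and scale the weights so that $W=1$. Represent its vertices by consecutive closed subintervals of $[0,1]$ of lengths $w(v)$. Each edge is identified with the common endpoint of two such intervals. Conversely, every nonempty finite subset of $(0,1)$ is the edge set of a weighted path.

The centroids of the sides of $e$ are the vertices containing $e/2$ and $(1+e)/2$. A centroid therefore crosses the edge $h$ when the split position passes the *mark*
$$\varphi(h)=2h\bmod1.$$
The marks cut $(0,1)$ into open *cells*. For $t$ in a cell $c$, the vertices containing $t/2$ and $(1+t)/2$ do not depend on $t$. If the closure $\bar c$ contains an edge, these vertices form a candidate $P(c)$, and
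$$I(P(c))=E\cap\bar c.\tag{4}$$

For $e'<e''$, every set $D(P,Q)$ with $P\in C(e')$ and $Q\in C(e'')$ contains $\{h\mid e'<\varphi(h)<e''\}$. Equality holds for the pairs of the cells immediately to the right of $e'$ and to the left of $e''$. This gives a simpler description of traps.

**Lemma 6** *On a path, a nonempty set $Z$ is a trap for $F$ if and only if every $z\in Z$ lies in an open interval that has both ends in $F$ and contains no mark of an edge outside $Z$.*

Call an edge *free* if it belongs to no trap for $F$. By Lemma 6, an edge $z$ is free in each of the following situations:

- one side of $z$ contains no edge of $F$;
- the smallest open interval around $z$ with both ends in $F$ contains the mark of a free edge.

In particular, an edge that coincides with the mark of a free edge is free.

## 4 Computational complexity of the simultaneous inverse 2-median problem

By (1) and Theorem 2, the problem belongs to $\mathcal{NP}$. We prove hardness on paths by a reduction from satisfiability in which each of the variables $x_1,\dots,x_q$ occurs twice unnegated and once negated. This restriction is $\mathcal{NP}$-complete by the usual construction [15]: give every occurrence its own variable, join the copies by a cycle of implications, and complement variables where necessary.

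Each clause will be represented by a cyclic chain of edges, which forms a trap when all its literals are false.

### 4.1 The construction

For a binary word $y$ and $0\le s\le1$, put $\langle y,s\rangle=0.y+s2^{-|y|}$, where $0.y$ is read as a binary fraction. Let $[y]$ be the open interval with ends $\langle y,0\rangle$ and $\langle y,1\rangle$. If $\sigma$ deletes the first letter of a word, then
$$\varphi\langle y,s\rangle\equiv\langle\sigma y,s\rangle\pmod 1.$$

Set $r=\lceil\log_2(q+1)\rceil$, $m=r+3$ and $k=2r+6$. Let $b_i$ be the $r$-digit binary representation of $i$. The variable $x_i$ receives four *variable words* of length $k$:
$$1^m0\,b_i\,00,\qquad1^m0\,b_i\,01,\qquad1^m0\,b_i\,10,\qquad1^m0\,b_i\,11.$$
Their intervals are consecutive. Suppressing the index $i$, denote their ends by $a_0<\dots<a_4$, and let $a'$ be the midpoint of $(a_1,a_2)$. We identify the first two words with the unnegated occurrences of $x_i$, and the fourth word with the negated occurrence.

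Order the occurrences in each clause cyclically, and let $u^+$ be the occurrence following $u$. Put
$$y(u,t)=\sigma^t(u)\,u^+\qquad(0\le t\le k).$$
The words $y(u,t)$ with $1\le t\le k-1$ are *link words*. They are pairwise distinct, since the length determines $t$ and the last $k$ letters determine $u^+$. Variable words and link words together are called *nodes*.

In a word $0^jy$, where $y$ is a node and $j\ge0$, the first occurrence of $1^m0$ begins at the $k$-th letter from the end. Hence no such word is a proper prefix of another. Consequently, the intervals of any two such words are equal or disjoint.

Let $\varepsilon=1/(k2^{m+1})$. Put $\tau(u)=1/2$ for an unnegated occurrence and $\tau(u)=1-2^{-m-1}$ for a negated one. The path has three kinds of edges.

- *Frame edges:* both ends of $[0^jy]$, for every node $y$ and $0\le j\le k$.
- *Switch edges:* the point $a'$ of every variable.
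- *Chain edges:* for every occurrence $u$, the points
$$\langle y(u,t),(t+1)\varepsilon\rangle,\quad\langle y(u,t),1-(t+1)\varepsilon\rangle\qquad(0\le t\le k-2),$$
and the *last edge* $\langle y(u,k-1),\tau(u^+)\rangle$. The two chain edges with $t=0$ are the *exits* of $u$.

The mark of a frame edge or switch edge is either an end of some $[0^jy]$ or a multiple of $2^{-k}$. Such points do not lie in the interval of any node. Both ends of every node are marks of frame edges. The edges and marks inside the nodes are therefore as follows.

1. The interval of a link word $y(u,t)$ contains exactly two marks, at relative positions $t\varepsilon$ and $1-t\varepsilon$. They come from the chain edges of the preceding step. Its edges are the chain edges of step $t$, and they lie strictly between these marks.
2. The interval of an occurrence $u$ contains exactly one mark, the *entry* $\langle u,\tau(u)\rangle$. It comes from the last edge of the preceding occurrence. Its edges are the two exits and, for the second unnegated occurrence, the switch edge $a'$, which coincides with the entry. As $u^+$ begins with $1^m0$, the exits have relative positions strictly between $1/2$ and $1-2^{-m-1}$.
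3. The interval $(a_2,a_3)$ contains no edge and no mark.

Let $\mathcal F$ consist of the pairs $P(c)$ for the following cells $c$. For every link word, take the first and the last cell in its interval. For every variable, take the cell beginning at $a_0$, the cells $(a_1,a')$ and $(a_2,a_3)$, and the cell ending at $a_4$. By (4), the sets $I(P)$ with $P\in\mathcal F$ are
$$\{\text{an end of a link word}\},\qquad\{a_0\},\qquad\{a_1,a'\},\qquad\{a_2,a_3\},\qquad\{a_4\}.$$
The edges $a_1,a',a_2,a_3$ belong to none of the singletons, because the intervals of distinct nodes are disjoint.

### 4.2 Correctness

Subsets of realizable edge sets are realizable. In (1) we may therefore restrict ourselves to sets $F$ consisting of all the singleton edges and exactly one edge from each two-element set.

**Lemma 7** *The family $\mathcal F$ is realizable if and only if the formula is satisfiable.*

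*Proof* Take a satisfying assignment. Put $a',a_3$ into $F$ for a true variable, and $a_1,a_2$ for a false variable. We show that all edges are free.

Every node has a 1 among its first $k$ letters, so all edges of $F$ are at least $2^{-k}$. The ends of the intervals $[0^ky]$ are smaller, and hence free. By repeated doubling, all frame edges are free. In particular, $a_1,a_2,a_3$ are marks of free edges.

For a true variable, the intervals $(a_0,a')$ and $(a',a_3)$ contain the marks $a_1$ and $a_2$. Thus the exits of both unnegated occurrences are free, and so is $a'$. For a false variable, the interval $(a_2,a_4)$ contains the mark $a_3$, so the exits of the negated occurrence are free. Hence every true literal has free exits.

If an occurrence $u$ is false, then both ends of $[u]$ belong to $F$ and no edge inside does. All edges in $[u]$ are therefore free as soon as its entry is the mark of a free edge. The same argument passes freeness from each step of a chain to the next. Every clause contains a true literal, so going around the clauses shows that all remaining edges are free. By Theorem 2, $F$ is realizable.

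Conversely, let $F$ be realizable. If $a',a_2\in F$, then the two exits in $(a',a_2)$ form a trap, since this interval contains no mark. Thus $a_2\in F$ implies $a_1\in F$. Declare a variable false if $a_2\in F$, and true if $a_3\in F$. Then both ends of $[u]$ belong to $F$ for every false occurrence $u$.

Suppose that all literals of some clause are false, and let $Z$ be the set of chain edges of its occurrences. Every edge of $Z$ lies in the interval of a node whose ends belong to $F$ and which contains only marks of edges of $Z$. By Lemma 6, $Z$ is a trap, a contradiction. ∎

The path has $O(qk^2)$ edges, all of which are multiples of $1/(k2^{3k})$. Since $k2^{3k}=O(q^6\log(q+1))$, scaling gives polynomially bounded integer weights. We have proved the following theorem.

**Theorem 3** *The simultaneous inverse 2-median problem on trees is strongly $\mathcal{NP}$-complete, even if the tree is a path.*

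## 5 The simultaneous inverse 2-median problem on trees with generic weights

The reduction uses edges that coincide with marks, that is, sides with two centroids. We now show that without such ties the split-edges need not be guessed.

Call a nonempty set $Z\subseteq E$ a *trap for the family* $\mathcal F$ if for every $z\in Z$ there are $P,Q\in\mathcal F$ such that $I(P)$ and $I(Q)$ lie in different sides of $z$ and $D(P,Q)\subseteq Z$. Such a set is a trap for every edge set that meets all $I(P)$ with $P\in\mathcal F$. By (1) and Lemma 4, a realizable family has no trap.

Assume that the weights are generic, and apply Lemma 5 to $\mathcal J=\{I(P)\mid P\in\mathcal F\}$. If the resulting vector is positive, it realizes $\mathcal F$. Otherwise take $z$ in its zero set $Z$, together with $e_1,e_2,P_1,P_2$.

Since $C(e_i)=\{P_i\}$, the only set of the form $I(P)$ containing $e_i$ is $I(P_i)$. Property i) shows that $P_i\in\mathcal F$ and that $e_i$ is the only tight edge of $I(P_i)$. In particular, the subpath $I(P_i)$ avoids the tight edge $z$, so it lies in the same side of $z$ as $e_i$. By property ii), $Z$ is a trap for $\mathcal F$.

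If $\mathcal F$ is realizable, choose one tight edge from each $I(P)$ with $P\in\mathcal F$. By Theorem 2, we can make exactly these edges tight. The set of 2-medians is then exactly $\mathcal F$. This gives the following theorem.

**Theorem 4** *For a tree with generic positive weights and a nonempty family $\mathcal F$ of candidates, the following are equivalent.*

*i) $\mathcal F$ is realizable.*

*ii) $\mathcal F$ is exactly the set of 2-medians for some $\ell>0$.*

*iii) $\mathcal F$ has no trap.*

*Suitable lengths or a trap can be found in polynomial time.*

**Corollary 1** *For generic weights, every family of at most three candidates is realizable.*

*Proof* Suppose that the above procedure ends with $Z\ne\emptyset$. An edge $z\in Z$ yields two distinct pairs $P_1,P_2\in\mathcal F$ whose vertices are matched by paths of length zero. One of these paths contains an edge $z'$, which has distance zero from both pairs. The edge $z'$ in turn yields two distinct members of $\mathcal F$ at positive distance from $z'$. Hence $|\mathcal F|\ge4$. ∎

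The number three is best possible. Consider the path $v_1,\dots,v_9$ with edges $e_i=(v_i,v_{i+1})$ and the generic weights
$$7,\ 2,\ 2,\ 2,\ 4,\ 2,\ 2,\ 2,\ 7.$$
The pairs $\{v_1,v_6\}$, $\{v_1,v_8\}$, $\{v_2,v_9\}$ and $\{v_4,v_9\}$ have the unique split-edges $e_1,e_4,e_5$ and $e_8$, respectively. The set $\{e_2,e_3,e_6,e_7\}$ is a trap for this family.

The obstruction can also be seen directly. If one of these pairs is a 2-median, its midpoint lies on its split-edge. The first two pairs then force $d_\ell(v_2,v_4)\le\frac12d_\ell(v_6,v_8)$, and the last two force $d_\ell(v_6,v_8)\le\frac12d_\ell(v_2,v_4)$. Here $\ell^*$ is proportional to $(2,0,0,1,1,0,0,2)$.

Genericity cannot be dropped from Theorem 4 or Corollary 1. On the path with six vertices of unit weight, the pairs $\{v_1,v_5\}$ and $\{v_3,v_5\}$ have the unique split-edges $e_2$ and $e_4$. This family has no trap. However, $\{v_2,v_5\}\in C(e_2)\cap C(e_4)$, so $\{e_3\}$ is a trap for $\{e_2,e_4\}$, and the family is not realizable.

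## 6 Paths with unit weights

Consider $n\ge3$ distinct points of equal weight on a line. Can all $n-1$ divisions into a left and a right cluster have the same cost?

Number the edges $1,\dots,n-1$. After scaling by $n$, the mark of edge $j$ is $2j\bmod n$. Take $F=E$. The edges $1$ and $n-1$ are free, so every nonzero residue of the form $\pm2^t$ is free. Any other edge $j$ lies in the interval $(j-1,j+1)$, which contains only marks of edges $h$ with $2h\equiv j$. These edges $h$ are not of the form $\pm2^t$ either. Thus the remaining edges, if there are any, form a trap.

By Theorem 2, $E$ is realizable if and only if every nonzero residue modulo $n$ has the form $\pm2^t$. For even $n$, the only odd residues of this form are $\pm1$. This forces $n=4$, where equal lengths work. For odd $n$, all residues $\pm2^t$ are units. The condition then says that $n$ is prime and that $2$ and $-1$ generate its multiplicative group.

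In the prime case the lengths can be given explicitly. If $\xi_1<\dots<\xi_n$ are the positions of the vertices, then
$$\bar f_\ell(j)-\bar f_\ell(j-1)=2\xi_j-\xi_{\lceil j/2\rceil}-\xi_{\lceil(n+j)/2\rceil}\qquad(2\le j\le n-1).$$
All these differences vanish for $\ell^*$. Subtracting consecutive equations gives $2\ell^*_j=\ell^*_h$ whenever $2h\equiv j$ and $2\le j\le n-2$. Moreover, $\ell^*_1=\ell^*_{n-1}$, because $\ell^*$ is unique and the path is symmetric. We arrive at the following theorem.

**Theorem 5** *On a path with $n\ge3$ vertices of unit weight, positive lengths can make all edges tight if and only if $n=4$, or $n$ is a prime for which $2$ and $-1$ generate the multiplicative group modulo $n$. In the prime case the lengths are, up to scaling,*
$$\ell_j=2^{-t(j)},\qquad t(j)=\min\{t\ge0\mid2^t\equiv\pm j\pmod n\}.$$

For example, all six divisions of the points $0,4,6,7,8,10,14$ have cost 15. The admissible values of $n$ begin with $3,4,5,7,11,13,19,23,29,37$; the primes 17 and 31 are missing.

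For the admissible primes, the values $(n-1)/2$ are known as Queneau numbers [7]. Every odd prime with primitive root 2 is admissible. Hooley [11] showed that there are infinitely many such primes under the generalized Riemann hypothesis, and an unconditional proof has been announced in [14]. Our theorems do not use these results.

## 7 Conclusions

On every tree with positive vertex weights, one nonzero nonnegative length vector makes all candidates of the edge deletion method optimal. Traps determine which split-edges can be optimal together when the lengths must be positive. For prescribed pairs of facilities, the problem is solvable in polynomial time if the weights are generic, and it is strongly $\mathcal{NP}$-complete on paths if ties between centroids are allowed.

Two questions remain open. The first is to find the cheapest modification of given lengths that realizes a family when the weights are generic. For prescribed split-edges this is a linear program, as in [1], but the choice made in Lemma 5 ignores costs. The second is to characterize the realizable families of $p$-medians for $p\ge3$. There the sets of split-edges can outnumber the edge lengths, so the square system behind Theorem 1 is no longer available.
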